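# Sharp Transient Performance Bounds for Tube-based Economic MPC with a Storage Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tube-based economic model predictive control (MPC) that uses the unmodified stage cost and optimizes the nominal initial state subject to a constraint on the storage function. Known estimates charge the real closed loop an extra cost proportional to $rT$, where $r$ is the tube radius and $T$ the elapsed time. We assume contracting error dynamics and Lipschitz bounds at the optimal steady state. With terminal conditions, the charge can then be replaced by a multiple of the accumulated disturbance plus a term determined by the dissipation rate $\alpha$. For quadratic $\alpha$ this term is of order $\ln(1+rT)$. Without terminal conditions, a horizon-dependent error is added. For every convex $\alpha$, a planar linear system with a nonsmooth, nonconvex cost attains the new order. Consequently, with terminal conditions and summable disturbances, a finite real cost is guaranteed in this class if and only if $\int_0^1 s/\alpha(s)\,ds<\infty$. For a quadratic rate, an undisturbed system started at its optimal steady state can thus accumulate infinite cost.

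## 1. INTRODUCTION

Economic model predictive control (EMPC) minimizes a cost that need not be positive definite with respect to any steady state. For strictly dissipative systems without disturbances, its performance is well understood. Bounds on the average cost (Amrit et al., 2011) were followed by non-averaged and transient bounds, both with terminal conditions (Grüne and Panin, 2015) and without (Grüne and Stieler, 2014). Mair et al. (2026) treat periodic operation. With terminal conditions, the total cost in excess of steady-state operation is finite and nearly optimal.

Tube-based EMPC (Bayer et al., 2014, 2018) keeps the disturbed state in a tube around a nominal state. As in Mayne et al. (2005), the nominal state is chosen anew at each step, so it can jump. Convergence can be secured by assuming a stronger dissipation inequality that covers the jumps. Since this often fails, one can instead forbid jumps that increase the storage function (Schwenkel et al., 2019, Remark 2, following Bayer et al., 2014). We call this the *storage constraint*.

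Klöppelt et al. (2021) extended the non-averaged and transient bounds to the jumping nominal sequence. They state their results under the stronger inequality and substitute the storage constraint in their example. For the real system with the unmodified stage cost, they add a term proportional to $rT$ and note that it may be conservative. This term is present even if no disturbance occurs, so it leaves open whether the real infinite-horizon cost is finite in that case.

Bounds in terms of the realized disturbance exist for other controllers, such as stabilizing MPC with an initial-state penalty (Köhler and Zeilinger, 2022) and adaptive EMPC (Degner et al., 2024). Villanueva et al. (2020) show that economic tube MPC can lose stability if the storage function is left out of the optimization. For the scheme with the storage constraint, we know of no improvement on the linear term and of no lower bound.

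We determine how far this term can be reduced when the error dynamics contract and the data satisfy Lipschitz bounds at the steady state. Apart from the realized disturbance and the horizon error, the answer is the integral over $[0,T]$ of the solution of $\dot\chi=-\alpha(\chi)$, $\chi(0)=r$. The reason is that, at distance $s$ from the steady state, a jump may improve the predicted cost by only about $\alpha(s)$ while costing the real system about $s$. In our example, nominal EMPC reaches the steady state in two steps and is exactly optimal. The tube-based controller also converges, but for a quadratic rate its cost is infinite.

Section 2 describes the controller and Section 3 proves a summation lemma. Sections 4 and 5 contain the upper and lower bounds. Section 6 evaluates the quadratic case, and Section 7 concludes.

*Notation:* $\mathcal K_\infty$ is the set of continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. We fix norms on the state, input and disturbance spaces and put $\|(z,v)\|=\max\{\|z\|,\|v\|\}$. We write $s_+=\max\{s,0\}$.

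## 2. PROBLEM SETUP

We work in the setting of Klöppelt et al. (2021). The system is
$$x_{t+1}=f(x_t,u_t,w_t),\qquad (x_t,u_t)\in\mathbb Z,\quad w_t\in\mathbb W,$$
with compact convex sets $\mathbb Z,\mathbb W$ and $0\in\operatorname{int}\mathbb W$. The input is parametrized as $u=\pi(x,v)$. For a stage cost $L$, put
$$f_\pi(x,v,w)=f(x,\pi(x,v),w),\qquad \ell(x,v)=L(x,\pi(x,v)),$$
and let $\mathbb Z_\pi=\{(x,v)\mid(x,\pi(x,v))\in\mathbb Z\}$.

The tube is a compact set $\Omega$ with $0\in\operatorname{int}\Omega$ and radius $r=\max_{\epsilon\in\Omega}\|\epsilon\|$. It is robust control invariant (RCI), which means that
$$f_\pi(x,v,w)-f_\pi(z,v,0)\in\Omega \tag{1}$$
whenever $x-z\in\Omega$, $(x,v)\in\mathbb Z_\pi$ and $w\in\mathbb W$. The tightened constraint set is
$$\bar{\mathbb Z}=\{(z,v)\mid (z+\epsilon,v)\in\mathbb Z_\pi\ \ \forall\epsilon\in\Omega\}.$$
We take it to be compact, with the robust optimal steady state (ROSS) in its interior. The ROSS is the admissible nominal steady state of least cost. We shift it to $(0,0)$ and normalize $\ell(0,0)=0$.

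**Assumption 1.** The cost $\ell$ is $\kappa_\ell$-Lipschitz on $\mathbb Z_\pi$. There are a convex $\alpha\in\mathcal K_\infty$ and a storage function $\lambda$, bounded on bounded sets and with $\lambda(0)=0$, such that on $\bar{\mathbb Z}$
$$\lambda(f_\pi(z,v,0))-\lambda(z)\le \ell(z,v)-\alpha(\|(z,v)\|). \tag{2}$$

We call $\alpha$ the *dissipation rate*. Convexity excludes no system, because on $[0,D]$ any rate dominates the convex function $s\mapsto D^{-1}\int_0^s\alpha$.

The nominal optimal value is
$$V_N(z)=\min\ \sum_{k=0}^{N-1}\ell(\zeta_k,\nu_k)+V_{\rm f}(\zeta_N),$$
subject to $\zeta_0=z$, $\zeta_{k+1}=f_\pi(\zeta_k,\nu_k,0)$, $(\zeta_k,\nu_k)\in\bar{\mathbb Z}$ and $\zeta_N\in\bar{\mathbb X}_{\rm f}$. It is $+\infty$ at infeasible $z$. The value $V_\infty$ is defined with the limit superior of the sums and no terminal terms. Minimizers are assumed to exist throughout.

*Without terminal conditions*, $V_{\rm f}=0$ and $\bar{\mathbb X}_{\rm f}=\mathbb R^n$. *With terminal conditions*, $\bar{\mathbb X}_{\rm f}$ is closed and contains $0$, and $V_{\rm f}$ is continuous on it with $V_{\rm f}(0)=0$. Moreover, each $z\in\bar{\mathbb X}_{\rm f}$ has an admissible input $v$ whose successor $z^+$ lies in $\bar{\mathbb X}_{\rm f}$ and satisfies $V_{\rm f}(z^+)\le V_{\rm f}(z)-\ell(z,v)$.

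**Algorithm 1.** At time $t$, let $z_t$ minimize $V_N(z)$ subject to $x_t-z\in\Omega$ and, if $t\ge1$, to the storage constraint
$$\lambda(z)\le\lambda(y_t),\qquad y_t:=f_\pi(z_{t-1},v_{t-1},0). \tag{3}$$
Let $v_t$ be the first optimal input for $V_N(z_t)$, and apply $u_t=\pi(x_t,v_t)$.

We call $z_t-y_t$ the *jump*, and write $e_t=x_t-z_t$ and $d_t=\|(z_t,v_t)\|$. The nominal cost, the real cost and the accumulated disturbance are
$$J^{\rm cl}_T=\sum_{t=0}^{T-1}\ell(z_t,v_t),\qquad \mathcal J^{\rm cl}_T=\sum_{t=0}^{T-1}L(x_t,u_t),\qquad W_T=\sum_{t=0}^{T-2}\|w_t\|.$$

**Assumption 2.** The closed loop is defined for all $t$, and for some $\varepsilon_N\ge0$
$$V_N(y_{t+1})\le V_N(z_t)-\ell(z_t,v_t)+\varepsilon_N. \tag{4}$$

With terminal conditions, (4) holds with $\varepsilon_N=0$ from every feasible nominal state, by the usual shifting argument (Amrit et al., 2011). Without them, it holds for large $N$, with $\varepsilon_N\to0$, under exponential reachability and local controllability. See the proofs of Proposition 2 and Theorem 1 in Schwenkel et al. (2019).

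The next assumption goes beyond those of Klöppelt et al. (2021). It involves the rotated value function $\tilde V_N(z)=V_N(z)-V_N(0)+\lambda(z)$.

**Assumption 3.** There are $c\ge1$ and $\rho\in[0,1)$ such that $|\tilde V_N(z)|\le c\|z\|$ for all feasible $z$, and
$$\|f_\pi(z,v,0)\|\le c\|(z,v)\|,\qquad \|f_\pi(x,v,w)-f_\pi(z,v,0)\|\le\rho\|x-z\|+c\|w\|$$
for all $(z,v)\in\bar{\mathbb Z}$, $x-z\in\Omega$ and $w\in\mathbb W$.

The first two bounds hold, with $c$ independent of $N$, if $\lambda$ and $f_\pi$ are Lipschitz and the modulus of continuity of $V_N$ in Assumption 10 of Klöppelt et al. (2021) is linear. The third holds in a suitable norm for every linear system with a stabilizing linear tube feedback.

## 3. PRELIMINARY RESULTS

Let $\chi_R$ solve $\dot\chi=-\alpha(\chi)$ with $\chi(0)=R>0$. Since $\alpha$ is locally Lipschitz, $\chi_R$ is unique, stays positive and decreases to zero. For $R\ge r$ define
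$$\Gamma_R(r,T)=\int_0^T\min\{r,\chi_R(\tau)\}\,d\tau=\int_{\chi_R(T)}^R\frac{\min\{r,s\}}{\alpha(s)}\,ds,\qquad \Gamma:=\Gamma_r. \tag{5}$$
We have $\Gamma_R\le rT$ and $\Gamma_R=o(T)$. Also, $\Gamma_R$ is bounded in $T$ exactly when
$$\int_0^1\frac{s}{\alpha(s)}\,ds<\infty. \tag{6}$$
For $\alpha(s)=s^p$, integration gives the following.

| Exponent | $\Gamma(r,T)$ |
|---|---|
| $1\le p<2$ | at most $r^{2-p}/(2-p)$ |
| $p=2$ | $\ln(1+rT)$ |
| $p>2$ | of order $T^{(p-2)/(p-1)}$ as $T\to\infty$ |

The parameter $R$ plays a minor role, since $\Gamma\le\Gamma_R\le\Gamma+r\int_r^R ds/\alpha(s)$. For $\alpha(s)=s^p$ with $p>1$, the formula $\chi_R(\tau)=(R^{1-p}+(p-1)\tau)^{-1/(p-1)}$ also gives $\Gamma_R\le2^{1/(p-1)}\Gamma$ for every $R$.

Dissipativity controls the sum of $\alpha(d_t)$, whereas we need the sum of $d_t$. We pass from one to the other by a concave rescaling of the Lyapunov function. This device is familiar from changes of supply function (Sontag and Teel, 1995) and from finite-length proofs for gradient flows (Kurdyka, 1998).

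**Lemma 1.** Let $c\ge1$, $\varepsilon\ge0$ and $R\ge r>0$. Let $(U_t)_{t\ge0}$ be bounded, let $d_t\ge0$, and suppose that
$$U_0\le cR,\qquad |U_t|\le c\,d_t,\qquad U_{t+1}\le U_t-\alpha(d_t)+\varepsilon\quad\text{for all }t.$$
Then $U_t\ge-c\,\alpha^{-1}(\varepsilon)$ for all $t$, and for all $T\ge1$
$$\sum_{t=0}^{T-1}\min\{r,d_t\}\le13c\,\Gamma_R(r,T)+6cT\alpha^{-1}(\varepsilon).$$

**Proof.** Put $\eta_0=\alpha^{-1}(\varepsilon)$. Suppose that $U_{t_0}<-c\eta_0$, so that $\delta=\alpha(|U_{t_0}|/c)-\varepsilon>0$. Whenever $U_t\le U_{t_0}$, we have $d_t\ge|U_{t_0}|/c$ and hence $U_{t+1}\le U_t-\delta$. By induction $U_t\to-\infty$, a contradiction. This proves the first claim.

Write $\chi=\chi_R(T)$. If $2\chi\ge r$, then $\Gamma_R\ge rT/2$ and the second claim is immediate. Otherwise $\chi_R$ crosses $[\chi,2\chi]$ by time $T$, so $T\ge\chi/\alpha(2\chi)$. In this case we also have $\Gamma_R\ge T\chi$. Set $\eta=\max\{2\chi,\eta_0\}$. By convexity $s/\alpha(s)$ is nonincreasing, and therefore
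$$\frac{\eta}{\alpha(\eta)}\le2T,\qquad \eta T\le2\Gamma_R+T\eta_0. \tag{7}$$

Let $\psi(s)=\min\{r,s\}/\alpha(s)$ for $s\ge\eta$, and $\psi(s)=\psi(\eta)$ for all real $s<\eta$. This function is continuous, positive, nonincreasing and at most $\eta/\alpha(\eta)$. Thus $\Phi(U)=\int_0^U\psi(s/c)\,ds$ is increasing and concave. From $U_t/c\le d_t$ and $\varepsilon\le\alpha(\eta)$ we get
$$\Phi(U_{t+1})-\Phi(U_t)\le\psi(U_t/c)\,\big(\varepsilon-\alpha(d_t)\big)\le\eta-\psi(d_t)\alpha(d_t).$$
Moreover, $\min\{r,d_t\}\le\eta+\psi(d_t)\alpha(d_t)$. We sum over $t<T$ and use $U_0\le cR$ and $U_T\ge-c\eta$, followed by (5) and the first part of (7):
$$\sum_{t=0}^{T-1}\min\{r,d_t\}\le2\eta T+c\int_{-\eta}^R\psi(s)\,ds\le2\eta T+c\,(4\eta T+\Gamma_R).$$
The second part of (7) and $c\ge1$ finish the proof. ∎

## 4. UPPER BOUNDS ON THE REAL PERFORMANCE

Klöppelt et al. (2021, Corollaries 1 and 2) transfer their estimates to the real system through the inequality $\mathcal J_T^{\rm cl}\le J_T^{\rm cl}+T\kappa_\ell r$. The following bound can be used in its place.

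**Theorem 1.** Let Assumptions 1–3 hold and put $R=\|x_0\|+r$. For every disturbance sequence and every $T\ge1$, Algorithm 1 satisfies $J^{\rm cl}_T\le V_N(z_0)-V_N(z_T)+T\varepsilon_N$ and
$$\mathcal J^{\rm cl}_T\le J^{\rm cl}_T+\frac{\kappa_\ell}{1-\rho}\Big(r+cW_T+26c^2\,\Gamma_R(r,T)+12c^2\,T\alpha^{-1}(\varepsilon_N)\Big). \tag{8}$$
With terminal conditions the last term vanishes.

**Proof.** By (1), $y_{t+1}$ is a candidate at time $t+1$, so $V_N(z_{t+1})\le V_N(y_{t+1})$. Summing (4) now gives the first estimate. Adding (2), (3) and (4) shows that $U_t=\tilde V_N(z_t)$ obeys
$$U_{t+1}\le U_t-\alpha(d_t)+\varepsilon_N. \tag{9}$$
By Assumption 3 and compactness, $(U_t)$ is bounded, $|U_t|\le cd_t$ and $U_0\le c\|z_0\|\le cR$. Hence Lemma 1 applies.

The error satisfies both $\|e_t\|\le r$ and, for $t\ge1$,
$$\|e_t\|\le\rho\|e_{t-1}\|+c\|w_{t-1}\|+\|z_t-y_t\|.$$
The first bound allows us to truncate the last summand of the second at $r$. Summation yields
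$$(1-\rho)\sum_{t=0}^{T-1}\|e_t\|\le r+cW_T+\sum_{t=1}^{T-1}\min\{r,\|z_t-y_t\|\}. \tag{10}$$
Since $\|z_t-y_t\|\le d_t+cd_{t-1}$, the last sum is at most $2c\sum_{t<T}\min\{r,d_t\}$. Lemma 1 and $\mathcal J^{\rm cl}_T-J^{\rm cl}_T\le\kappa_\ell\sum_{t<T}\|e_t\|$ give (8). ∎

Before showing that $\Gamma$ is necessary, we identify four situations in which it can be dropped. The first is a remedy. The others show what a lower-bound example has to avoid.

**Proposition 1.** Let Assumptions 1 and 3 hold and let terminal conditions be used. In each of the following cases, $\mathcal J^{\rm cl}_T\le J^{\rm cl}_T+C(1+W_T)$ with $C$ independent of $T$ and of the disturbance.

(i) For $t\ge1$, Algorithm 1 minimizes $V_N(z)+\gamma\|z-y_t\|$ instead, with any fixed $\gamma>0$.

(ii) The state is scalar and $\lambda$ is linear and nonzero.

(iii) The rate $\alpha$ is quadratic and $\tilde V_N(z)\le c'\alpha(\|z\|)$ for some $c'$ and all feasible $z$.

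(iv) Constraint (3) is omitted and Assumption 7 of Klöppelt et al. (2021) holds. That is, for every feasible $z$ with first optimal input $v$, inequality (2) remains true when $f_\pi(z,v,0)$ is replaced by the nominal state selected at any $x\in f_\pi(z,v,0)+\Omega$.

**Proof.** In all four cases (9) holds with $\varepsilon_N=0$, and (10) holds. Inequality (9) also holds along nominal MPC without jumps, started at any feasible $z$. The first claim of Lemma 1 makes $\tilde V_N$ nonnegative along that trajectory. With $v$ its first input, this gives
$$\tilde V_N(z)\ge\alpha(\|(z,v)\|). \tag{11}$$

(i) Comparison with the candidate $y_{t+1}$ gives $U_{t+1}+\gamma\|z_{t+1}-y_{t+1}\|\le U_t$. The norms of the jumps therefore sum to at most $U_0/\gamma$, and (10) gives the claim.

(ii) If $\lambda(z)=\beta z$, then (3) implies $\lambda(y_t)-\lambda(z_t)=|\beta|\,|z_t-y_t|$. The argument for (i) applies.

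(iii) Here $U_{t+1}\le(1-1/c')U_t$ and $\alpha(d_t)\le U_t$. Hence $d_t$ and the jumps decay geometrically.

(iv) By (11), the optimal input at $z=0$ is $v=0$. If $x_t\in\Omega$, the hypothesis at $z=0$ gives $\lambda(z_t)\le0$, and optimality gives $V_N(z_t)\le V_N(0)$. So $d_t=0$ by (11).

Let $\Omega$ contain the ball of radius $r_0>0$ about the origin. Put $\theta=(1-\rho)/(4c)$ and $s_0=\theta r_0/2$. If $0<d_t\le s_0$, then $x_t\notin\Omega$, so $\|e_t\|\ge r_0/2$ and $d_t\le\theta\|e_t\|$. If $d_t>s_0$, then $d_t\le s_0\alpha(d_t)/\alpha(s_0)$ by convexity. As $\sum_t\alpha(d_t)\le U_0$, the last sum in (10) is at most
$$2c\sum_{t<T}d_t\le\frac{1-\rho}{2}\sum_{t<T}\|e_t\|+\frac{2c\,s_0U_0}{\alpha(s_0)}.$$
The first term on the right is absorbed into the left side of (10). ∎

**Remark 1.** The penalty in (i) is in the spirit of Köhler and Zeilinger (2022), who penalize the distance to the measured state. It preserves both (3) and $V_N(z_t)\le V_N(y_t)$, and hence the estimate for $J_T^{\rm cl}$.

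## 5. LOWER BOUNDS ON THE REAL PERFORMANCE

Fix a convex $\alpha\in\mathcal K_\infty$, to which $\Gamma$ refers throughout this section, and use the maximum norm. Choose $A\ge2$ so that $\alpha/A$ is $\frac12$-Lipschitz on $[0,2]$. Let $\phi$ equal $\alpha/A$ there, and continue it with slope $\frac12$. Then $g(s)=s-\phi(s)$ is increasing and $1$-Lipschitz, with $s/2\le g(s)\le s$.

Consider the system
$$x_{t+1}=u_t+w_t,\qquad \mathbb Z=[-2,2]^2\times[-2,2]^2. \tag{12}$$
As in inverse optimal control (e.g., Freeman and Kokotović, 1996), we prescribe a feedback and a value function and derive the cost from them. For $x=(\xi_1,\xi_2)$, let
$$\mu(x)=\big(\operatorname{sgn}(\xi_1)\,g(\min\{|\xi_1|,|\xi_2|\}),\ 0\big),\qquad \lambda(x)=2\xi_1,$$
$$\tilde V(x)=\|x\|+\tfrac12\phi\big((|\xi_1|-\xi_2)_+\big),\qquad V=\tilde V-\lambda,$$
$$L(x,u)=V(x)-V(u)+4\|u-\mu(x)\|. \tag{13}$$
We use three properties of these functions.

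**(P1)** The functions $\tilde V$, $V$, $\mu$ and $L$ are Lipschitz with constants $\frac32$, $\frac72$, $1$ and $15$. For $\mu$, note that it clips $\xi_1$ to $[-|\xi_2|,|\xi_2|]$ and then applies the odd extension of $g$.

**(P2)** The slope of $\tilde V$ in $\xi_1$ is at most $\frac54$, so lowering $\xi_1$ by $h>0$ raises $V$ by at least $\frac34h$. Also, $\tilde V(x)\ge|\xi_1|$, with equality exactly when $\xi_2=|\xi_1|$. Hence, for each real $s$, the unique minimizer of $V$ on the half-plane $\{\xi_1\le s\}$ is $(s,|s|)$.

**(P3)** For a sequence $(\zeta_k)$ in $\mathbb R^2$, put $\Delta_k=\|\zeta_{k+1}-\mu(\zeta_k)\|$. The second component of $\mu$ vanishes and $\|\mu(x)\|\le|\xi_2|$. Thus $\|\zeta_k\|\le\Delta_{k-1}+\Delta_{k-2}$ for $k\ge2$. With (P1), this gives for $T\ge2$
$$\sum_{k<T}L(\zeta_k,\zeta_{k+1})=V(\zeta_0)-V(\zeta_T)+4\sum_{k<T}\Delta_k\ \ge\ V(\zeta_0)+\tfrac12\sum_{k<T}\Delta_k. \tag{14}$$
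The identity in (14) also holds for $T=1$.

**Definition 1.** A *design* for (12), (13) consists of:

- a horizon $N\ge2$, with any terminal conditions as in Section 2 or with none;
- a feedback $\pi(x,v)=K(x)+v$, where $K(0)=0$ and $K$ is a contraction in some norm;
- an RCI set $\Omega$ for which $(0,0)\in\operatorname{int}\bar{\mathbb Z}$.

Every stabilizing linear gain is such a contraction. Given a design, fix $b>0$ such that $(z,u-K(z))\in\bar{\mathbb Z}$ whenever $\|z\|,\|u\|\le b$.

**Lemma 2.** For all $x,u\in\mathbb R^2$,
$$L(x,u)+\lambda(x)-\lambda(u)\ge\tfrac12\phi(\|(x,u)\|). \tag{15}$$
For every design, $V_N\ge V$ everywhere. If $\|z\|\le b$, then $V_N(z)=V_\infty(z)=V(z)$, and the unique optimal trajectory is $z,\mu(z),0,\dots,0$.

**Proof.** Put $s=\|x\|$ and $\Delta=\|u-\mu(x)\|$. We have $\tilde V(x)\ge s$ and
$$\tilde V(\mu(x))\le g(s)+\tfrac12\phi(s)=s-\tfrac12\phi(s).$$
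By (P1), the left side of (15) therefore satisfies
$$\tilde V(x)-\tilde V(u)+4\Delta\ge\tfrac12\phi(s)+\tfrac52\Delta\ge\tfrac12\phi(s+\Delta).$$
Since $\|u\|\le s+\Delta$, (15) follows.

Without terminal conditions, (14) shows that every admissible trajectory costs at least $V(z)+\frac12\sum_{k<N}\Delta_k$. The same is true for $N=\infty$.

With terminal conditions, continue the trajectory beyond step $N$ using the terminal inputs. Along this continuation, $V_{\rm f}+\lambda$ is bounded and, by (15), decreases by at least $\frac12\phi(\|\zeta_k\|)$ per step. Hence $\zeta_k\to0$ and $V_{\rm f}(\zeta_k)\to0$. For $T\ge N$, the original cost is at least $\sum_{k<T}L(\zeta_k,\zeta_{k+1})+V_{\rm f}(\zeta_T)$. Applying (14) and letting $T\to\infty$ gives the same lower bound as before.

If $\|z\|\le b$, the trajectory with $\Delta_k\equiv0$ is admissible, reaches $0$ in two steps and costs $V(z)$. It is therefore the unique minimizer. ∎

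We first take $\mathbb W=[-r,r]^2$ with $0<r\le1$, together with $K=0$ and $\Omega=\mathbb W$. We call this a *basic design*. Here we may take $b=2-r$, so $V_N=V$ on the whole feasible set. Assumptions 1–3 hold with rate $\alpha/(2A)$ and
$$\kappa_\ell=15,\qquad c=\tfrac32,\qquad \rho=0,\qquad \varepsilon_N=0.$$
The ROSS is reachable and locally controllable in one step. So, apart from their Assumption 7, which is replaced by (3), the assumptions that Klöppelt et al. (2021) place on the system hold as well.

Multiplying $L$, $\lambda$ and $V_{\rm f}$ by $2A$ makes the rate exactly $\alpha$. This leaves the closed loop unchanged and only increases the following lower bounds. All constants remain independent of $r$ and $N$.

**Theorem 2.** Apply Algorithm 1 to (12), (13) with a basic design and $x_0=0$.

(i) For every disturbance sequence and every $T\ge1$, $J_T^{\rm cl}\le V_\infty(z_0)-V_\infty(z_T)\le0$.

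(ii) If $w\equiv0$, then $\mathcal J^{\rm cl}_T\ge2\max\{r,\Gamma(r,T)\}$ for all $T\ge1$.

(iii) If $w_t=(-\omega_t,0)$ with $\omega_t\in[0,r]$, then $\mathcal J^{\rm cl}_T\ge\frac34W_T$ for all $T\ge2$.

**Proof.** (i) By (P2), $z_0=(r,r)$, so $V(z_0)=-r$ and $\tilde V(z_0)=r$. Since $\xi_1\le\tilde V(x)$, we have $-V\le\tilde V$. Together with (9) this gives $-V(z_T)\le\tilde V(z_T)\le r$. The claim follows from the first estimate of Theorem 1 and Lemma 2.

(ii) Let $a_0=r$ and $a_{t+1}=g(a_t)$. We claim that
$$z_t=(a_t,a_t),\qquad x_{t+1}=y_{t+1}=(a_{t+1},0)\qquad(t\ge0).$$
The first identity holds at $t=0$, and at each $t$ it implies the second by Lemma 2. Constraint (3) at time $t+1$ then reads $\xi_1\le a_{t+1}$. By (P2), the unique minimizer on this half-plane is $(a_{t+1},a_{t+1})$. It satisfies the tube constraint because $a_{t+1}\le r$. This proves the claim by induction.

It follows that $\mu(x_t)=0$ for all $t$. The identity in (14) becomes
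$$\mathcal J^{\rm cl}_T=a_T-\tfrac12\phi(a_T)+4\sum_{t=1}^Ta_t\ \ge\ 2\sum_{t=0}^{T-1}a_t, \tag{16}$$
where we used $a_{t+1}\ge a_t/2$.

It remains to compare $a_t$ with $\chi_r(t)$. As $\phi$ is $\frac12$-Lipschitz, $\phi(g(s))\ge\phi(s)/2$. For $0<s\le1$, the flow $\dot\chi=-\alpha(\chi)$ thus moves from $s$ to $g(s)$ in time at most $\phi(s)/\alpha(g(s))\le2/A\le1$. Hence $a_t\ge\chi_{a_0}(t)$, and
$$\sum_{t=0}^{T-1}a_t\ge\max\{a_0,\Gamma(a_0,T)\}. \tag{17}$$

(iii) Put $\Delta_t=\|u_t-\mu(x_t)\|$. Rearranging the sum of (13) gives
$$\mathcal J^{\rm cl}_T=\sum_{t=0}^{T-2}\big(V(u_t+w_t)-V(u_t)\big)-V(u_{T-1})+4\sum_{t<T}\Delta_t.$$
The first sum is at least $\frac34W_T$ by (P2). The disturbance does not affect the second coordinate, so $\|u_{T-1}\|\le\Delta_{T-1}+\Delta_{T-2}$ as in (P3). By (P1), the remaining terms have a nonnegative sum. ∎

**Remark 2.** Let $0\le B\le r(T-1)$. By Theorems 1 and 2, the worst real cost in this example over all disturbances with $W_T\le B$ is of exact order
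$$r+\Gamma(r,T)+B,$$
with constants depending only on $\alpha$. Thus none of the first three terms in (8) can be reduced in order. The closed loop does not depend on $N$, so the loss cannot be attributed to an error that vanishes with the horizon. The linear term of Klöppelt et al. (2021) has the correct order for $T\le r/(2\alpha(r))$, since $\Gamma\ge rT/2$ in that range.

**Corollary 1.** Fix a convex $\alpha\in\mathcal K_\infty$, and consider all problems satisfying Assumptions 1–3 with rate $\alpha$ and $\varepsilon_N=0$. Algorithm 1 achieves $\sup_T\mathcal J^{\rm cl}_T<\infty$ for all these problems, all feasible initial states and all absolutely summable disturbances if and only if (6) holds. If (6) fails, there is a counterexample with $w\equiv0$ that starts at the ROSS.

**Proof.** Sufficiency follows from Theorem 1, because $V_N$ is bounded on the feasible set. Necessity follows from Theorem 2(ii) with the cost scaled by $2A$. ∎

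In view of Proposition 1(iv), the storage constraint is therefore weaker, for the real system, than the assumption it replaces. We next show that retuning the tube does not remove the growth.

**Theorem 3.** Consider (12), (13) with any compact convex $\mathbb W$ that has $0$ in its interior. For every design there are feasible initial states $x_0^+,x_0^-$ and constants $c_1>0$, $c_2$ such that, for $w\equiv0$ and all $T\ge2$,
$$\mathcal J^{\rm cl}_T(x_0^+)+\mathcal J^{\rm cl}_T(x_0^-)\ge c_1\Gamma(r,T)-c_2.$$
If (6) fails, at least one of the two costs tends to infinity. In that case, every affine storage function yields the same constraint (3), and hence the same divergence.

**Proof.** Choose $0<a_0\le\min\{1,b\}$ with $[-a_0,a_0]^2\subseteq\mathbb W$, and let $a_{t+1}=g(a_t)$. For $\sigma=\pm1$, we construct an initial state whose nominal sequence is $z_t^\sigma=(\sigma a_t,a_t)$.

*Initial states.* For $\theta\in[0,1]$ let $q_\theta=(\sigma\theta-2,\,1-\theta)$. Then $V(x)\ge q_\theta^\top x$ for all $x$, with equality at $z_0^\sigma$. The convex function $\theta\mapsto\max_{\epsilon\in\Omega}q_\theta^\top\epsilon$ is differentiable at some $\theta\in(0,1)$. At this $\theta$, all maximizers have the same inner product with $q_\theta$, and also with $dq_\theta/d\theta=(\sigma,-1)$. These two vectors have determinant $2-\sigma\ne0$, so the maximizer $\epsilon^\sigma$ is unique.

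Put $x_0^\sigma=z_0^\sigma+\epsilon^\sigma$. Every candidate $z\ne z_0^\sigma$ at time zero satisfies
$$V_N(z)\ge V(z)\ge q_\theta^\top z>q_\theta^\top z_0^\sigma=V_N(z_0^\sigma).$$
Thus the algorithm selects $z_0^\sigma$.

*Later steps.* If it selects $z_t^\sigma$, then $y_{t+1}^\sigma=(\sigma a_{t+1},0)$ by Lemma 2. By (P2) and Lemma 2, $z_{t+1}^\sigma$ is the unique minimizer of $V_N$ subject to (3). It also meets the tube constraint. Indeed, $\hat w=(0,-a_{t+1})$ lies in $\mathbb W$, so (1) gives
$$x^\sigma_{t+1}-z^\sigma_{t+1}=f_\pi(x_t^\sigma,v_t^\sigma,\hat w)-f_\pi(z_t^\sigma,v_t^\sigma,0)\in\Omega.$$

*Real costs.* Let $K$ be a contraction with factor $\rho<1$ in a norm $\|\cdot\|_*$, scaled so that $\|(1,0)\|_*=1$. Put $D_t=\|x_t^+-x_t^-\|_*$. We have
$$v_t^\sigma=x_{t+1}^\sigma-K(x_t^\sigma)=y_{t+1}^\sigma-K(z_t^\sigma),$$
and therefore
$$D_{t+1}+\rho D_t\ge\|v_t^+-v_t^-\|_*\ge2a_{t+1}-2\rho a_t.$$
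Summation and (17) give $\sum_{t=0}^TD_t\ge(1-\rho)\Gamma(a_0,T)-a_0$. Applying (P3) to the real trajectories gives
$$\mathcal J^{\rm cl}_T(x_0^\sigma)\ge V(x_0^\sigma)+\tfrac14\sum_{t=2}^T\|x_t^\sigma\|.$$
The asserted bound follows, because the two norms are equivalent and $\Gamma(r,T)-\Gamma(a_0,T)$ is bounded in $T$. If (6) fails, one of the series $\sum_t\|x_t^\sigma\|$ diverges, and so does the corresponding cost.

*Affine storage functions.* Suppose that $\beta_1\xi_1+\beta_2\xi_2$ is a storage function. We evaluate its dissipation inequality at $u=\mu(x)$ for small $s>0$. The choice $x=(s,0)$ gives $\beta_1s\ge s-\frac12\phi(s)>0$. The choices $x=(s,\pm s)$ give
$$\beta_1\phi(s)\pm\beta_2s\ge-\tfrac12\phi(2s).$$
If (6) fails, then $\phi(s)/s\to0$ as $s\to0$, since this ratio is monotone. Hence $\beta_2=0$ and $\beta_1>0$, so (3) is unchanged. ∎

**Remark 3.** The relevant rate is the one certified by the storage function used in (3). For a basic design, the non-affine function $|\xi_1|+2|\xi_2|-V(x)$ is also a storage function. Its rotated stage cost is at least $\|x\|+\|u-\mu(x)\|\ge\|(x,u)\|$, so its rate is linear and Theorem 1 gives a finite undisturbed cost. The choice between two valid storage functions can thus decide whether the real cost is finite. The better one here is built from the infinite-horizon value function.

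## 6. NUMERICAL EXAMPLE

Take $\alpha(s)=s^2$ and $A=8$ in (13), with a basic design, $x_0=0$ and $w\equiv0$. Then $a_{t+1}=a_t-a_t^2/8$, or equivalently $1/a_{t+1}=1/a_t+1/(8-a_t)$. Hence
$$\frac1r+\frac t8\le\frac1{a_t}\le\frac1r+\frac t{8-r}.$$
Comparing the sum in (16) with integrals yields
$$4(8-r)\ln\Big(1+\frac{rT}8\Big)\le\mathcal J^{\rm cl}_T\le32\ln\Big(1+\frac{rT}8\Big)+r.$$
For $r=0.1$ we obtain the following enclosures, valid for every $N\ge2$, with or without terminal conditions.

| $T$ | Real cost $\mathcal J_T^{\rm cl}$ | Linear term $T\kappa_\ell r$, $\kappa_\ell=15$ |
|---|---|---|
| $10$ | $[3.7,\ 3.9]$ | $15$ |
| $10^2$ | $[25.6,\ 26.1]$ | $150$ |
| $10^4$ | $[152.8,\ 154.9]$ | $1.5\cdot10^4$ |
| $10^6$ | $[298.1,\ 302.0]$ | $1.5\cdot10^6$ |

Nominal EMPC would remain at the origin at zero cost. The nominal sequence of the tube-based controller reports a cost between $-0.15$ and $0$ at all times. Each jump from $(a_t,0)$ to $(a_t,a_t)$ lowers the predicted cost by $a_t^2/16$, but the resulting input is suboptimal for the real state by $4a_{t+1}$. Since $a_t$ decays like $1/t$, the predicted gains are summable and the real losses are not.

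## 7. CONCLUSION

For tube-based EMPC with the storage constraint and the unmodified stage cost, we determined the worst-case gap between real and nominal performance under contraction and Lipschitz assumptions. With terminal conditions it is of order $r+W_T+\Gamma(r,T)$, up to a constant depending on the initial state. A quadratic dissipation rate thus improves the known linear term to a logarithm, and in general no further. An arbitrarily small norm penalty on the jumps removes the growth in the undisturbed case.

The lower bound uses a nonsmooth, nonconvex cost, and we have not determined the worst case among convex problems. We also do not claim that the horizon term $T\alpha^{-1}(\varepsilon_N)$, which arises without terminal conditions, is optimal.
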